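# Mean Field Variational EM in Polynomially Enlarged Models: Nearly Constant Error and Logarithmic Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

Mean field variational EM maximizes a lower bound on the log likelihood, and its limit points are in general not stationary points in likelihood. We ask how much of this defect remains if the variational family stays fully factorized but the model may have polynomially many more binary hidden units.

First, every smooth family with binary hidden units, bounded parameters and bounded log probabilities can be rewritten, without changing its likelihood, so that the mean field error is within $\varepsilon$ of a constant. Variational EM with nearly optimal E steps then accumulates only at nearly stationary points in likelihood. Such E steps are hard in general, but they can be made tractable whenever posterior sampling and likelihood estimation are.

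Second, take any data and any Boltzmann machine or sigmoid belief network with $n$ visible units. Some polynomially larger network of the same kind has an average mean field bound at most $\log n+5$ nats below the average log likelihood of the original.

Third, for directed models with inputs this loss is optimal, including its leading constant, if quadratic residuosity is hard for circuits of quasi-polynomial size. The proof rests on an algorithm that estimates a likelihood from one sample of an unknown mean field approximation.

**Keywords:** EM, variational EM, mean field approximation, convergence, overparameterization

## 1. Introduction

The EM algorithm (Dempster et al., 1977) fits a latent variable model by alternating between inference and reestimation. When inference is too expensive, variational EM (Jordan et al., 1999) replaces the posterior by the nearest member of a simple family, most often the mean field family of product distributions. The procedure is still an alternating minimization in the sense of Csiszár and Tusnády (1984). However, the function that it increases is the log likelihood minus an error term.

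Gunawardana and Byrne (2005) worked out the consequence in their study of generalized alternating minimization (GAM) procedures. A limit point of variational EM is stationary in likelihood only if it is also stationary for the error. They noted that an error independent of the parameter would be harmless. They argued that independence assumptions exclude this possibility, because members of the model family with factorized posteriors have a smaller error than the others. This leaves the degenerate case, in which the model itself satisfies the approximation.

These conclusions concern one particular way of writing the model. The same law for the observations can be obtained from many systems of hidden variables, a freedom long used to accelerate EM (Meng and van Dyk, 1997). The mean field family depends on this choice. With unlimited capacity the error can be made to disappear, as Dai and Wipf (2019) show for variational autoencoders. We ask what is possible with a polynomial increase in size. In this regime the two cases above trade places. A nearly constant error is always available under ordinary smoothness and boundedness conditions. A nearly vanishing error is not, under a standard type of cryptographic assumption.

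Most earlier analyses keep the model fixed. They bound the error (Jain et al., 2018), describe the models for which it vanishes (Shekhovtsov et al., 2022), or study the resulting bias (Westling and McCormick, 2019). Turner and Sahani (2011) stress that the variation of the error matters more than its size. The usual remedies enlarge the variational family, with auxiliary variables (Agakov and Barber, 2004) or with mixtures. A mixture of $M$ product distributions gains at most $\log M$ nats (Jaakkola and Jordan, 1998). Here the variational distribution is always a single product over all hidden bits.

In Section 2 we describe variational EM and define liftings, which change the hidden variables while preserving the likelihood. In Section 3 we construct a polynomial lifting whose error is constant to within $\varepsilon$. With nearly optimal E steps, it restores the convergence guarantee of EM up to any prescribed tolerance. The construction uses the Gumbel representation of a partition function (Papandreou and Yuille, 2011; Hazan and Jaakkola, 2012) and the replacement of summation by optimization through hashing (Stockmeyer, 1983; Ermon et al., 2013). The new step is to make a mean field projection carry out this computation.

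In Section 4 we let the model change as well, and show that a polynomially larger network loses at most $\log n+5$ nats, however many hidden units the original has. The argument adapts a random coding idea found in the strong functional representation lemma (Li and El Gamal, 2018) and in coding theorems for samplable sources (Lu et al., 2022). This result concerns the value of the bound and does not provide a fast E step.

In Section 5 we prove the matching lower bound for directed models with inputs, assuming that quadratic residuosity is hard. This is the most difficult of the three results, because a product distribution can have large entropy and need not resemble a code word. Section 6 concludes.

## 2. Variational EM and the Choice of Complete Variable

We first fix notation, then define liftings, and then show that a nearly constant error is enough for approximate convergence.

### 2.1 Variational EM as Alternating Minimization

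The complete variable is $X=(Y,S)$, where $Y$ is discrete and observed and $S\in\{0,1\}^N$ is hidden. Several training examples are handled by concatenation. Logarithms are natural unless marked otherwise. For the observation $\hat y$, put

$$\psi_\theta(s)=\log p(\hat y,s;\theta),\qquad \ell(\theta)=\log\sum_s e^{\psi_\theta(s)},$$

and let $P_\theta$ be the posterior of $S$. For a distribution $Q$ of the hidden variable, define

$$F(Q,\theta)=\mathbf E_Q\,\psi_\theta(S)+H(Q)=\ell(\theta)-D(Q\|P_\theta).$$

This is the negative of the divergence that a GAM procedure reduces. Let $\mathcal D_{MF}$ be the family of product distributions on the hidden bits. The *mean field bound* and the *mean field error* are

$$L(\theta)=\max_{Q\in\mathcal D_{MF}}F(Q,\theta),\qquad \Delta(\theta)=\ell(\theta)-L(\theta)\ge 0 .$$

Variational EM with tolerance $\varepsilon$ alternates the following steps.

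**Forward Step:** Choose $Q^{(t+1)}\in\mathcal D_{MF}$ with

$$F(Q^{(t+1)},\theta^{(t)})\ \ge\ \max\{F(Q^{(t)},\theta^{(t)}),\ L(\theta^{(t)})-\varepsilon\}.$$

**Backward Step:** Choose $\theta^{(t+1)}\in\operatorname{argmax}_{\theta\in\Theta}F(Q^{(t+1)},\theta)$.

Exact variational EM satisfies these rules for every $\varepsilon\ge0$. The forward step need not be unique.

In Sections 2 and 3 we assume the following, for some $B\ge R\ge1$.

- **(R1)** The model is defined on the cube $\Theta^+=[-R,R]^d$, and $\Theta$ is a compact convex subset of $[-R+1,R-1]^d$.
- **(R2)** Each $\psi_\theta(s)$ is twice continuously differentiable on $\Theta^+$. Its absolute value, the Euclidean norm of its gradient and the operator norm of its Hessian are at most $B$.

Boltzmann machines and sigmoid belief networks satisfy (R2) with $B$ polynomial in $R$, the number of units and the number of examples.

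### 2.2 Liftings

**Definition 1** *A lifting of the model is a model with hidden variable $Z\in\{0,1\}^{N'}$ of the form*

$$p'(y,z;\theta)=p(y,\varphi(z);\theta)\;r(z\mid\varphi(z)).$$

*Here $\varphi$ maps $\{0,1\}^{N'}$ onto $\{0,1\}^N$, each $r(\cdot\mid s)$ is a distribution on $\varphi^{-1}(s)$, and neither depends on $\theta$.*

Under a lifting, $(Y,\varphi(Z))$ has the original law. The likelihood and the EM iterates are therefore unchanged. The quantities $F$, $L$ and $\Delta$ of the lifting are defined from $p'$ and from product distributions on $Z$, and these do change.

**Example 1** *Suppose that a hidden bit has an exact duplicate. A product distribution at finite divergence from the posterior makes the two bits independent and equal, so it makes them constant.*

*Suppose instead that the posterior of $K$ bits is proportional to $\exp(\beta(-1)^{a_1+\dots+a_K})$. A product distribution can bias the parity only by biasing every bit. For large $K$ this costs more entropy than it gains, and the mean field approximation is uniform.*

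Thus the choice of hidden variables can force the approximation to be deterministic in some coordinates and uniform in others. Section 3 combines the two effects.

### 2.3 Why Constant Error Suffices

The next proposition is a quantitative form of the criterion of Gunawardana and Byrne (2005).

**Proposition 2** *Suppose that a lifting satisfies $|\Delta(\theta)-\Delta_0|\le\varepsilon$ on $\Theta^+$ for some constant $\Delta_0$. Run variational EM with tolerance $\varepsilon$ in this lifting. Then:*

1. *Every maximizer of $L$ on $\Theta$ has log likelihood at least $\max_\Theta\ell-2\varepsilon$.*
2. *$\ell(\theta^{(t')})\ge\ell(\theta^{(t)})-3\varepsilon$ whenever $t'>t$.*
3. *Every accumulation point $\theta^*$ satisfies*
$$\nabla\ell(\theta^*)\cdot(\xi-\theta^*)\le5B\sqrt\varepsilon\,\|\xi-\theta^*\|\qquad\text{for all }\xi\in\Theta .$$
*In particular, $\|\nabla\ell(\theta^*)\|\le5B\sqrt\varepsilon$ if $\theta^*$ is interior to $\Theta$.*

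**Proof** The first claim is immediate. The second follows from

$$L(\theta^{(t')})\ge F(Q^{(t')},\theta^{(t')})\ge F(Q^{(t+1)},\theta^{(t)})\ge L(\theta^{(t)})-\varepsilon .$$

For the third, note that the support of the lifted posterior does not depend on $\theta$. The product distributions carried by this support form a compact set, on which $F$ is continuous. Pass to a subsequence along which $(Q^{(t)},\theta^{(t)})\to(Q^*,\theta^*)$. The values $F(Q^{(t)},\theta^{(t)})$ increase to $F(Q^*,\theta^*)$, so the last display gives $F(Q^*,\theta^*)\ge L(\theta^*)-\varepsilon$. By continuity, $\theta^*$ maximizes $F(Q^*,\cdot)$ on $\Theta$.

Put $G=\ell-F(Q^*,\cdot)$. Then $G\ge\Delta_0-\varepsilon$ on $\Theta^+$, while $G(\theta^*)\le\Delta_0+2\varepsilon$. By (R2), $\|\nabla G\|\le2B$ and $\|\nabla^2G\|\le2B+B^2\le3B^2$. The step $-\nabla G(\theta^*)/(3B^2)$ from $\theta^*$ therefore stays in $\Theta^+$ and lowers $G$ by at least $\|\nabla G(\theta^*)\|^2/(6B^2)$. This amount is at most $3\varepsilon$, so $\|\nabla G(\theta^*)\|\le5B\sqrt\varepsilon$. Finally, $\nabla_\theta F(Q^*,\theta^*)\cdot(\xi-\theta^*)\le0$ for all $\xi\in\Theta$. ■

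## 3. Liftings with Nearly Constant Error

In this section "polynomial" means polynomial in $N$, $d$, $B$ and $1/\varepsilon$. Real numbers are computed to any polynomial number of digits.

**Theorem 3 (Constant Error Theorem)** *Assume (R1) and (R2), and let $0<\varepsilon<1$.*

1. *There are a lifting with polynomially many hidden bits and a constant $\Delta_0$ such that $|\Delta(\theta)-\Delta_0|\le\varepsilon$ for all $\theta\in\Theta^+$. The functions $\varphi$ and $r$ have circuits of polynomial size.*
2. *Suppose also that $\psi_\theta(s)$ can be evaluated in polynomial time. Suppose that, given $\theta\in\Theta^+$ and $\alpha>0$, a randomized algorithm samples $P_\theta$ within $\alpha$ in total variation, and estimates $\ell(\theta)$ within $\alpha$ with probability at least $3/4$, in time polynomial in $N,d,B,1/\alpha$. Then the lifting can be chosen so that a circuit of polynomial size maps $\theta$ to some $Q\in\mathcal D_{MF}$ with $F(Q,\theta)\ge L(\theta)-\varepsilon$.*

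Both parts follow from a lemma which says that the mean field bound can be programmed.

**Lemma 4** *Let $M=2^q$. Let $c(\mathbf s,w)\in[0,C]$ be any function of $\mathbf s=(s_1,\dots,s_M)\in(\{0,1\}^N)^M$ and $w\in\{0,1\}^e$, where $C\ge1$. Put $\kappa=((M-1)N+e)\log2$. There is a lifting with $O(MN+e+C+Bq)$ hidden bits for which*

$$L(\theta)=\max_{\mathbf s,w}\Big[\frac1M\sum_{i=1}^M\psi_\theta(s_i)-c(\mathbf s,w)\Big]-\kappa. \tag{1}$$

*For every $(\mathbf s,w)$, the bracket minus $\kappa$ equals $F(Q_{\mathbf s,w},\theta)$ for an explicit $Q_{\mathbf s,w}\in\mathcal D_{MF}$.*

**Proof** Put $K=\lceil2B\rceil$ and $J=\lceil2C\rceil$. Given $S$, generate $Z$ as follows.

1. Draw fair bits $a_{jk}$ for $1\le j\le q$ and $1\le k\le K$. The $q$ parities $a_{j1}\oplus\dots\oplus a_{jK}$ encode an index $I(a)\in\{1,\dots,M\}$.
2. Set $s_{I(a)}=S$. Draw the other $s_i$, and $w$, uniformly.
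3. Draw independent bits $g_1,\dots,g_J$, each equal to zero with probability $\exp(-c(\mathbf s,w)/J)$.
4. Duplicate every bit of $(\mathbf s,w,g)$.

The variable $Z$ consists of $a,\mathbf s,w,g$ and the duplicates, and $\varphi(Z)=s_{I(a)}$.

Let $Q$ be a product distribution with $F(Q,\theta)>-\infty$. Because of the duplicates, $(\mathbf s,w,g)$ is constant under $Q$. Writing $Q_a$ for the law of $a$, we get

$$F(Q,\theta)=\mathbf E_Q\,\psi_\theta(s_{I(a)})-\big(qK\log2-H(Q_a)\big)+\log\Pr(g\mid\mathbf s,w)-\kappa .$$

Since $e^{-c/J}>1/2$, the third term is largest at $g=0$, where it equals $-c(\mathbf s,w)$.

Let $x_{jk}=\mathbf E_Q(-1)^{a_{jk}}$. By Pinsker's inequality, $qK\log2-H(Q_a)\ge\frac12\sum x_{jk}^2$. The $j$th parity has bias $\prod_kx_{jk}$. As $K\ge2$, the inequality of arithmetic and geometric means gives

$$\prod_k|x_{jk}|\le\prod_k|x_{jk}|^{2/K}\le\frac1K\sum_kx_{jk}^2 .$$

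The parities are independent, so $I(a)$ is within $\frac1{2K}\sum x_{jk}^2$ of uniform in total variation. Hence

$$\mathbf E_Q\,\psi_\theta(s_{I(a)})\le\frac1M\sum_i\psi_\theta(s_i)+\frac BK\sum_{j,k}x_{jk}^2 .$$

Since $B/K\le1/2$, it is optimal to make $a$ uniform. Take $Q_{\mathbf s,w}$ to have uniform $a$, the given $(\mathbf s,w)$, and $g=0$. ■

**Proof of Theorem 3** *Part 1.* Lemma 9 in Appendix A provides an integer $b=O(N+\log(1/\varepsilon))$ and a random function $\gamma:\{0,1\}^N\to[-b,b]$ with a circuit of polynomial size. For each $\theta$, the variable

$$V(\theta)=\max_s\,[\psi_\theta(s)+\gamma(s)]-\ell(\theta)$$

lies in $[-2b,2b]$, and its mean is within $\varepsilon/4$ of Euler's constant $\gamma_E$.

Take independent copies $\gamma_1,\dots,\gamma_M$. Apply Lemma 4 with $e=0$ and $c(\mathbf s)=b-\frac1M\sum_i\gamma_i(s_i)$. The maximum in (1) separates over $i$, which gives

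$$\Delta(\theta)=b+\kappa-\frac1M\sum_iV_i(\theta).$$

Choose an $\varepsilon/(4B)$-net of $\Theta^+$ whose size has logarithm $O(d\log(2dB/\varepsilon))$. Take $M$ of order $b^2\varepsilon^{-2}d\log(2dB/\varepsilon)$. By Hoeffding's inequality, with positive probability the average of the $V_i$ is within $\varepsilon/4$ of its mean at every point of the net. Fix such $\gamma_1,\dots,\gamma_M$. Each $V_i$ is $2B$-Lipschitz, so the claim holds on all of $\Theta^+$ with $\Delta_0=b+\kappa-\gamma_E$.

*Part 2.* Put $\alpha=\varepsilon/10$. Let the words $w\in\{0,1\}^e$ name the points of a regular grid that is an $\alpha/B$-net of $\Theta^+$. Let $\Phi(\xi\mid w)=\mathbf E_{P_w}\psi_\xi(S)$ be the EM auxiliary function.

Run the sampler $M$ times at $w$ with accuracy $\alpha/(8B)$, and take the median of repeated likelihood estimates. Apply Hoeffding's inequality, with a union bound over $w$ and over $\xi$ in an $\alpha/(4B)$-net. With polynomially many repetitions, one setting of the random bits succeeds for all these pairs. Fixing it gives circuits $\mathbf s(w)$ and $\hat\ell(w)$ with

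$$|\hat\ell(w)-\ell(w)|\le\alpha,\qquad\Big|\frac1M\sum_i\psi_\xi(s_i(w))-\Phi(\xi\mid w)\Big|\le\alpha$$

for all $w$ and all $\xi\in\Theta^+$. Define

$$c(\mathbf s,w)=\begin{cases}2B+\frac1M\sum_i\psi_w(s_i)-\hat\ell(w)&\text{if }\mathbf s=\mathbf s(w),\\ 4B&\text{otherwise.}\end{cases}$$

Both $\psi$ and $\ell$ take values in $[-B,0]$, so $c\in[0,4B]$.

If $\mathbf s\ne\mathbf s(w)$, the bracket in (1) is at most $\ell(\theta)-3B$. If $\mathbf s=\mathbf s(w)$, it is within $3\alpha$ of

$$\Phi(\theta\mid w)-\Phi(w\mid w)+\ell(w)-2B=\ell(\theta)-D(P_w\|P_\theta)-2B .$$

So the bracket never exceeds $\ell(\theta)-2B+3\alpha$. At the grid point nearest to $\theta$ we have $D(P_w\|P_\theta)\le2B\|w-\theta\|\le2\alpha$, and there the bracket is at least $\ell(\theta)-2B-5\alpha$. This proves both assertions, with $\Delta_0=2B+\kappa$ and $Q=Q_{\mathbf s(w),w}$. ■

**Corollary 5 (Nearly Stationary Points in Likelihood)** *Assume (R1) and (R2), and let $0<\delta<1$. There is a lifting of size polynomial in $N,d,B,1/\delta$ in which every interior accumulation point of variational EM with tolerance $(\delta/(5B))^2$ satisfies $\|\nabla\ell(\theta^*)\|\le\delta$.*

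**Proof** Combine Theorem 3 with Proposition 2. ■

The argument of Gunawardana and Byrne (2005) compares a model with a member of its family whose posterior factorizes. The lifted families have no such member. Their error is large everywhere, and nearly the same everywhere.

When the forward step returns $Q_{\mathbf s,w}$, the backward step is complete-data estimation from $M$ imputations, as in Monte Carlo EM (Wei and Tanner, 1990). Some assumption like that of part 2 is needed for a fast forward step. Indeed, the value of that step determines $\ell(\theta)$ to within $2\varepsilon$, and approximate inference is NP-hard in general (Dagum and Luby, 1993).

## 4. Models with Logarithmic Loss

We now turn from the variation of the error to its size. From here on $Y\in\{0,1\}^n$, and a model may be conditioned on a binary input $u$. The input can represent covariates or the digits of a parameter. We write $p(y\mid u)$ for the likelihood, and $L'(y\mid u)$ for the mean field bound of a second model $p'$. The product distribution is optimized separately for each pair $(u,y)$.

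We consider three kinds of model.

- A *generator* is a Boolean circuit $y=f(u,v)$ whose seed $v$ is uniform. Its size counts its gates, inputs and outputs.
- In a *sigmoid belief network*, each unit equals one with probability given by the logistic function of an affine function of the input and the earlier units.
- A *Boltzmann machine* has a log probability that is quadratic in its binary units. We consider Boltzmann machines without inputs.

A network has size at most $W$ if it has at most $W$ units and inputs, and its weights and biases are at most $W$ in absolute value.

**Theorem 6 (Logarithmic Loss Theorem)** *Let $p$ be a generator, a sigmoid belief network or a Boltzmann machine, of size $W$ and with $n$ visible bits. Let $\hat P$ be any distribution of $(U,Y)$. There is a network $p'$ of size polynomial in $W$ such that*

$$\mathbf E_{\hat P}\,L'(Y\mid U)\ \ge\ \mathbf E_{\hat P}\log p(Y\mid U)-\log n-5 .$$

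*It is a sigmoid belief network in the first two cases and a Boltzmann machine in the third.*

**Proof** We build $p'$ from a random affine map $h$ over the field with two elements. The values of $h$ are uniform and pairwise independent. It suffices to prove the inequality in expectation over $h$ for each fixed $(u,y)$, since some $h$ then works on average under $\hat P$. Point masses are product distributions, so $L'(y\mid u)\ge\max_z\log p'(y,z\mid u)$.

We use one elementary bound. Let $a\ge0$, and let $\Lambda$ be a nonnegative integer variable with $\Pr(\Lambda>j)\le2^{a-j}$ for all $j\ge0$. Then

$$\mathbf E\Lambda\le\lceil a\rceil+2^{1+a-\lceil a\rceil}\le a+2. \tag{2}$$

*Generators.* The new model draws a level $j\in\{0,\dots,n\}$ using $\lceil\log_2(n+1)\rceil$ fair bits, reading larger values as $n$. It then draws $x\in\{0,1\}^n$ with its first $j$ bits fair and the others zero. It outputs $f(u,h(x))$ if $j<n$, and $x$ itself if $j=n$.

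Sigmoid units with large weights implement the gates. A bit of $x$ is a unit with zero bias and a large negative weight from the gate that switches it off. Choose the weights so that, for any values of the fair bits, all other units take their intended values with probability at least $1/2$.

Let $\Lambda\le n$ be the least level at which some $x$ produces $y$. Then

$$L'(y\mid u)\ge-\Lambda\log2-\log(4n).$$

At a level $j<n$ there are $2^j$ pairwise independent trials, each with success probability $p(y\mid u)$. Chebyshev's inequality gives $\Pr(\Lambda>j)\le2^{-j}/p(y\mid u)$. By (2),

$$\mathbf E_hL'(y\mid u)\ge\log p(y\mid u)-\log(16n).$$

*Sigmoid belief networks.* Approximate the network by a generator within $2^{-n-1}$ in total variation. Every $y$ with $p(y\mid u)\ge2^{-n}$ keeps at least half of its probability. For the other $y$, the bound $\Lambda\le n$ suffices. The loss is at most $\log(32n)$.

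*Boltzmann machines.* Let the hidden variable be $s\in\{0,1\}^N$. A circuit containing rounded values of the weights and of the log normalizer computes an integer $k(y,s)$ with

$$p(y,s)/4\le2^{-k(y,s)}\le p(y,s).$$

Let $h(s)$ have $b=n+N+3$ bits. For $0\le j<n$, call $(y,s,j)$ *admitted* if $k(y,s)\le b$ and the first $\max\{k(y,s)-j,0\}$ bits of $h(s)$ vanish. Also admit $(y,0,n)$ for every $y$. Give each admitted triple the weight $2^{-j}$. The expected total weight at each level is at most one.

To realize these weights, take units for $y$, $s$, the binary digits of $j$, and the gates of a circuit that tests admission. The penalties

$$xx'-2xx''-2x'x''+3x''\qquad\text{and}\qquad(x+x'-1)^2$$

vanish exactly when $x''=x\wedge x'$ and $x'=\neg x$, respectively, and are otherwise at least one. Add a penalty of one if the circuit rejects. Let the energy be $j\log2$ plus the total penalty times the number of units. States with a positive penalty then have total weight at most one. So the normalizer $\Omega'$ satisfies $\mathbf E_h\Omega'\le n+2$.

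Let $\Lambda\le n$ be the least level admitted for $y$, so that $L'(y)\ge-\Lambda\log2-\log\Omega'$. Suppose that $p(y)\ge2^{-n}$. The states $(y,s)$ with $k(y,s)>b$ have total probability at most $2^{-n-2}$. The remaining ones therefore satisfy $\sum_s2^{-k(y,s)}\ge p(y)/8$. At a level $j<n$, either some $s$ is certain to be admitted, or the expected number admitted is at least $2^jp(y)/8$. Chebyshev's inequality and (2) give

$$\mathbf E_h\Lambda\le\log_2(1/p(y))+5 .$$

This holds trivially if $p(y)<2^{-n}$. By Jensen's inequality, the loss is at most $5\log2+\log(n+2)\le\log n+5$. ■

Take $\hat P$ to be the empirical distribution of a training set. Since the bound never exceeds the log likelihood, a global maximizer of the mean field bound over the larger networks comes within $\log n+5$ nats per example of the best likelihood at size $W$. By comparison, the error of a fixed architecture can grow linearly in $n$, as it does for independent copies of a small model with a non-factorized posterior.

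## 5. The Logarithm Is Necessary

Models of unlimited size can make the loss arbitrarily small, so a lower bound has to be computational. We use the quadratic residuosity assumption (Goldwasser and Micali, 1984) in the following form. For even $k$, let $m$ be the product of two distinct random primes of $k/2$ bits. The units modulo $m$ with Jacobi symbol one form two cosets, the squares and the *pseudosquares*.

- **(QR)** For every $C$ and all large $k$, no circuit of size $\exp((\log k)^C)$ that is given $m$ distinguishes a random square from a random pseudosquare with advantage $k^{-C}$.

The bound applies to more than sigmoid belief networks. Call a sequence of models $p'(y,z\mid u)$ *efficient* if $z$ has polynomially many bits and, for every polynomial $b(n)$, circuits of polynomial size can both

- sample $(Y,Z)$ given $u$ within $2^{-b(n)}$ in total variation, and
- compute $p'(y,z\mid u)$ within $2^{-b(n)}$.

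No limit is placed on the cost of the forward step.

**Theorem 7** *Assume (QR), and let $0<\delta<1$. There is a sequence of generators $p$ of size polynomial in $n$, with $n\to\infty$, and of distributions $\hat P$ under which $Y$ given $U$ has law $p$, with the following property. Every efficient sequence of models satisfies, for all large $n$ in the sequence,*

$$\mathbf E_{\hat P}\,L'(Y\mid U)\ <\ \mathbf E_{\hat P}\log p(Y\mid U)-(1-\delta)\log n .$$

A sigmoid belief network of polynomial size simulates these generators with an $o(1)$ loss in exact log likelihood. The loss in Theorem 7 is therefore due to the mean field approximation alone.

The idea of the proof is that a model with a small error reveals the likelihood of its own output. This is clear if the posterior is a point mass, for then $p'(y\mid u)=p'(y,z\mid u)$. For a product distribution, its entropy must somehow be recovered from a single sample. The next theorem does what is needed, and it requires no hardness assumption.

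**Theorem 8 (Estimation from One Sample)** *Let $N\ge2$, $c\ge1$ and $0<\eta<1$. Let $w$ map $\{0,1\}^N$ to positive integers of at most $\beta$ bits, and put $\Omega=\sum_xw(x)$. There is a randomized algorithm that receives $N,c,\eta$ and a point $z$, may evaluate $w$, and runs in time*

$$\exp\big(O(\eta^{-1}c\log^2N)\big)\cdot\mathrm{poly}(\beta).$$

*If $z$ is drawn from any product distribution $Q$ with $D(Q\|w/\Omega)\le c$, then with probability at least $1-\eta$ its output $\hat\Omega$ satisfies*

$$|\log\hat\Omega-\log\Omega|=O(\eta^{-1}c\log N).$$

The algorithm is not told $Q$. The proof is in Appendix B.

We also need a tail bound. Every term of $D(Q\|P)=\sum_x(q\log(q/p)-q+p)$ is nonnegative, so for $K>e$,

$$Q\{x:q(x)>Kp(x)\}\le\frac{D(Q\|P)}{\log K-1}. \tag{3}$$

**Proof of Theorem 7** *The data.* Fix an integer $\tau\ge4/\delta$, and put $t=k^\tau$ and $n=kt$. Then $t\ge n^{1-\delta/4}$.

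The input is $u=(m,a_1,\dots,a_t)$. To draw it, choose $m$ as above and $j$ uniformly from $\{1,\dots,t\}$. Let $a_1,\dots,a_j$ be independent random pseudosquares, and let the remaining $a_i$ be independent random squares. The generator outputs

$$y_i=v_i^2a_i^{b_i}\bmod m,\qquad i=1,\dots,t,$$

where $v_i$ is a uniform integer of $2k$ bits and $b_i$ is a fair bit.

Each residue of $v_i$ has probability $(1\pm2^{-k})/m$, and each square unit has four square roots. Hence a unit in the support of $y_i$ has probability $(1\pm2^{-k})\,4/m$ if $a_i$ is a square, and $(1\pm2^{-k})\,2/m$ otherwise. With probability $1-o(1)$ all the $y_i$ are units, and then

$$\log p(y\mid u)=t\log(4/m)-j\log2+o(1). \tag{4}$$

*Two experiments.* Suppose that an efficient model $p'$, with $N$ hidden bits, violates the conclusion for infinitely many $n$. Let $Q_{u,y}$ attain its mean field bound, with error $\Delta(u,y)$. Define two laws for $(j,u,y,z)$, both of which draw $(j,u)$ as above.

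- Under $\mathbb A$, draw $y$ from $p$ and then $z$ from $Q_{u,y}$.
- Under $\mathbb B$, draw $(y,z)$ from $p'$.

Then

$$D(\mathbb A\|\mathbb B)=\mathbf E_{\hat P}\log\frac{p(Y\mid U)}{p'(Y\mid U)}+\mathbf E_{\hat P}\,\Delta(U,Y)\le(1-\delta)\log n, \tag{5}$$

and both expectations are nonnegative.

*Estimating $j$ under $\mathbb A$.* Put $\eta=\delta/10$. For large $n$, each of the following has probability at least $1-\eta$ under $\mathbb A$:

- equation (4);
- $\Delta(u,y)\le\eta^{-1}\log n$, by (5) and Markov's inequality;
- $\log(p(y\mid u)/p'(y\mid u))\le1+\eta^{-1}\log n$, by (3) and (5);
- $p'(y\mid u)/p(y\mid u)\le1/\eta$, by Markov's inequality.

When all four hold, $p'(y\mid u)\ge2^{-2n}$.

The evaluation circuit gives positive dyadic numbers $w(z)$ of polynomial length with

$$p'(y,z\mid u)\le w(z)\le p'(y,z\mid u)+2^{-N-2n}.$$

On the four events, their sum $\Omega$ lies between $p'(y\mid u)$ and $2p'(y\mid u)$, and $D(Q_{u,y}\|w/\Omega)\le\Delta(u,y)+\log2$.

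Scale $w$ to integers and apply Theorem 8 to $z$, with $c=1+\eta^{-1}\log n$. Substitute the resulting estimate for $p(y\mid u)$ in (4) and solve for $j$. This gives a guess $\hat\jmath$, computed from $(u,y,z)$ by a randomized circuit of size $\exp(O(\log^3n))$. For some $A=O(\log^2n)$, the event $\mathcal E=\{|\hat\jmath-j|\le A\}$ has

$$\mathbb A(\mathcal E)\ge1-5\eta=1-\delta/2 .$$

*Estimating $j$ under $\mathbb B$.* The data processing inequality gives

$$D(\mathbb A\|\mathbb B)\ge\mathbb A(\mathcal E)\log\frac1{\mathbb B(\mathcal E)}-\log2 .$$

Since $(1-\delta)/(1-\delta/2)\le1-\delta/2$, inequality (5) yields

$$\mathbb B(\mathcal E)\ge\tfrac14\,n^{-1+\delta/2}. \tag{6}$$

*The distinguisher.* Given $m$ and a challenge $a$, choose $j$ uniformly and choose $t$ random squares. Multiply the first $j$ of them by $a$, and let the resulting list and $m$ form $u$. Sample $(y,z)$ from $p'$, compute $\hat\jmath$, and accept if $\mathcal E$ occurs. All sampling can be done with exponentially small error.

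If $a$ is a pseudosquare, this is experiment $\mathbb B$, and (6) applies. If $a$ is a square, then $u$ is independent of $j$, and the acceptance probability is at most

$$\frac{2A+1}t=O(n^{-1+\delta/4}\log^2n).$$

The advantage therefore exceeds $1/n$ for infinitely many $k$. Fixing the random bits gives circuits that contradict (QR). ■

## 6. Conclusion

The failure of variational EM to reach stationary points in likelihood depends on how the hidden variables are chosen. Under (R1) and (R2), a polynomial lifting makes the mean field error constant to within $\varepsilon$, and nearly optimal forward steps then lead only to nearly stationary points. Those steps are tractable in a suitable lifting whenever Monte Carlo inference is.

The size of the error behaves differently. A polynomial enlargement reduces the loss to $\log n+5$ nats. Under (QR), efficient directed models with inputs cannot in general reduce it to $(1-\delta)\log n$.

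We have not proved a lower bound for Boltzmann machines or for models without inputs. We also leave open whether the error can be made nearly constant and logarithmic at the same time.

## Appendix A. Gumbel Variables with Small Circuits

Let $b\ge\max\{N,10\}$. Let $h$ be a uniform polynomial of degree less than $b$ over the field with $2^b$ elements. Embed $\{0,1\}^N$ in this field, and read the values of $h$ as integers in $\{0,\dots,2^b-1\}$. These values are uniform and $b$-wise independent. Define

$$\gamma(s)=-\log\Big(-\log\frac{h(s)+1/2}{2^b}\Big),$$

so that $|\gamma(s)|\le b$.

**Lemma 9** *For any real function $\psi$ on $\{0,1\}^N$, the variable $V=\max_s[\psi(s)+\gamma(s)]-\log\sum_se^{\psi(s)}$ lies in $[-2b,2b]$, and*

$$|\mathbf EV-\gamma_E|\le4b\,(2^{N-b}+4e^{-b/10})+2e^{-2b}.$$

**Proof** The range of $V$ follows from $0\le\log\sum_se^{\psi(s)}-\max\psi\le N$.

If the $\gamma(s)$ were independent with the Gumbel distribution function $\Gamma(x)=\exp(-e^{-x})$, then $V$ would also have distribution function $\Gamma$, whose mean is $\gamma_E$. The distribution function of our $\gamma(s)$ is within $2^{-b}$ of $\Gamma$. Under full independence, that of $V$ would thus be within $2^{N-b}$ of $\Gamma$.

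To pass to $b$-wise independence we use an argument of Even et al. (1998). The event $\{V\le x\}$ says that none of a family of $b$-wise independent events occurs. Let $\mu$ be the sum of their probabilities.

Suppose that $\mu\le b/10$. The inclusion–exclusion sums of orders $b-1$ and $b$ enclose both the true probability and its value under full independence. These sums differ by at most $\mu^b/b!\le(e/10)^b$.

If $\mu>b/10$, apply the same bound to a subfamily whose probabilities sum to a number in $(b/10-1,b/10]$. Both probabilities are then at most $e^{1-b/10}+(e/10)^b$.

In either case the two probabilities differ by at most $4e^{-b/10}$. Now integrate the difference of the distribution functions over $[-2b,2b]$. The tails of $\Gamma$ outside this interval contribute at most $2e^{-2b}$. ■

## Appendix B. Estimation from One Sample

The algorithm below is a particle method, related to those of Aldous and Vazirani (1994) and Lindsten et al. (2017). Grosse et al. (2015) use an exact posterior sample to bound a likelihood by a different method.

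The difficulty is that a bound on the divergence lets $w$ be extremely small on a set whose $Q$-probability is far larger than $1/N$. A particle that changes one coordinate at a time may enter this set repeatedly. We therefore score a block of coordinates against many settings of the earlier coordinates at once.

### B.1 The Algorithm

By adding fair bits on which $w$ does not depend, we may assume that $N$ is a power of two. A *block* is one of the $2N-1$ dyadic intervals in $\{1,\dots,N\}$. There are $d=1+\log_2N$ block sizes. For a block $I$, let $I^-$ and $I^+$ be the sets of coordinates to its left and to its right.

Set $\log K=1+72cd/\eta$. The integer $M$, of order $K\cdot\mathrm{poly}(N/\eta)$, is chosen in Section B.4.

Process the blocks in order of their right endpoints, with smaller blocks first. The step for $I$ creates a nonnegative function $\mu_I$ on $\{0,1\}^I$, stored by its support.

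1. If $I$ is a singleton, put $\nu_I\equiv1$. Otherwise let $\nu_I$ be the tensor product of the functions $\mu$ of its two halves.
2. Let $\lambda_I$ be the tensor product of the functions $\mu$ of the maximal blocks contained in $I^-$. If $I^-$ is empty, put $\lambda_I=1$.
3. Compute
$$A_I(b)=\nu_I(b)\sum_a\lambda_I(a)\,w(a,b,z_{I^+}),\qquad T_I=\sum_bA_I(b).$$
4. For each $b$ in the support of $\nu_I$, let $\pi(b)$ be $\min\{1,MA_I(b)/T_I\}$ rounded up to a power of two. Independently for each $b$, set $\mu_I(b)=\nu_I(b)/\pi(b)$ with probability $\pi(b)$, and $\mu_I(b)=0$ otherwise.

The output $\hat\Omega$ is the value of $T_I$ for $I=\{1,\dots,N\}$. The algorithm gives up if some $T_I$ is zero, or if some support has more than $16NM/\eta$ points.

Each support has expected size at most $2M$, so the size limit is exceeded with probability at most $\eta/4$. A step has at most $(16NM/\eta)^{d+2}$ terms. The functions $\mu_I$ take integer values, and $\mu_I(b)\le2^\beta\sum_{b'}\nu_I(b')$. Hence all numbers involved, apart from $M$, have $\mathrm{poly}(N,\beta)$ bits. This gives the stated running time.

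### B.2 The Totals Are Not Too Large

Write $P=w/\Omega$, and use $P$ and $Q$ also for their marginals.

For a fixed word $x$, consider the product of $\mu_I(x_I)$ over the maximal blocks processed so far. This product starts at one, and by step 4 it is a supermartingale. Therefore $\mathbf E[\lambda_I(a)\nu_I(b)\mid z]\le1$, and $\mathbf E[T_I\mid z]\le\Omega P(z_{I^+})$.

Since $z\sim Q$, the ratio $T_I/(\Omega Q(z_{I^+}))$ has mean at most one. By Markov's inequality, with probability at least $1-\eta/4$,

$$T_I\le\frac{8N}\eta\,\Omega\,Q(z_{I^+})\qquad\text{for every block }I. \tag{7}$$

### B.3 Few Words Are Bad

Let $\mathcal H=\{x:Q(x)>KP(x)\}$. By (3), $Q(\mathcal H)\le\eta/(72d)$.

Call $b\in\{0,1\}^I$ *bad* if

$$Q\{a\in\{0,1\}^{I^-}:(a,b,z_{I^+})\in\mathcal H\}>\tfrac12 .$$

Let $\zeta_I$ be the $Q$-probability of the bad words on $I$. It depends only on $z_{I^+}$.

Fix a block size, and reveal the blocks of $z$ of that size from right to left. The conditional probabilities of $\{z\in\mathcal H\}$ form a martingale, which exceeds $1/2$ just after $I$ is revealed exactly when $z_I$ is bad. Let $\mathcal B$ be the event that this happens for some $I$ of the given size. Doob's inequality gives $\Pr(\mathcal B)\le2Q(\mathcal H)$. Splitting $\mathcal B$ according to the first bad block, we also have

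$$\Pr(\mathcal B)=\sum_I\mathbf E\big[\zeta_I\,\mathbf 1\{\text{no block revealed before }I\text{ is bad}\}\big]\ \ge\ \mathbf E\Big[\mathbf 1_{\mathcal B^c}\sum_I\zeta_I\Big].$$

Sum over the $d$ sizes and apply Markov's inequality. Except with probability $(2+16)\,d\,Q(\mathcal H)\le\eta/4$,

$$\sum_{\text{all blocks }I}\zeta_I\le\tfrac18. \tag{8}$$

### B.4 The Other Words Survive

Fix $z$ satisfying (8). A word on an initial segment $\{1,\dots,i\}$ is *clean* if none of its restrictions to blocks inside that segment is bad. By (8), the clean words on any initial segment have $Q$-probability at least $7/8$.

Consider the following *test sets*:

- the set of clean words on each initial segment;
- for each block $I$ and each $b\in\{0,1\}^I$ that is not bad, the set
$$\mathcal G_{I,b}=\{a\text{ clean on }I^-:(a,b,z_{I^+})\notin\mathcal H\}.$$

There are at most $4N2^N$ test sets, and $Q(\mathcal G_{I,b})\ge\frac12-\frac18=\frac38$.

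For a test set $\mathcal G$ on $\{1,\dots,i\}$, define

$$X(\mathcal G)=\sum_{x\in\mathcal G}Q(x)\prod_J\mu_J(x_J),$$

where $J$ runs over the maximal blocks processed so far. We follow this quantity until all blocks inside $\{1,\dots,i\}$ have been processed, and then freeze it. Initially $X(\mathcal G)=Q(\mathcal G)$.

Call a step *accurate* if it changes every $X(\mathcal G)$ by at most $1/(16N)$. Suppose that all steps before $I$ were accurate and that (7) holds for $I$. Then $|X(\mathcal G)-Q(\mathcal G)|\le1/8$ for every test set. For $b$ that is not bad, restricting the sum in step 3 to $\mathcal G_{I,b}$ gives

$$A_I(b)\ge\frac\Omega K\,\nu_I(b)\,Q(b)\,Q(z_{I^+})\,X(\mathcal G_{I,b})\ge\frac\Omega{4K}\,\nu_I(b)\,Q(b)\,Q(z_{I^+}).$$

The clean words on $I^-\cup I$ have $X\ge3/4$, so some such $b$ has $\nu_I(b)Q(b)>0$. Thus $T_I>0$. Put $\rho=32NK/(\eta M)$. By (7), every $b$ in the support of $\nu_I$ that is not bad satisfies

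$$\pi(b)=1\qquad\text{or}\qquad\nu_I(b)Q(b)/\pi(b)\le\rho. \tag{9}$$

For a test set that is not yet frozen, the step for $I$ replaces

$$\sum_b\nu_I(b)Q(b)g(b)\qquad\text{by}\qquad\sum_b\mu_I(b)Q(b)g(b),$$

where

$$g(b)=\sum_a\lambda_I(a)\,Q(a)\,Q\{a':(a,b,a')\in\mathcal G\}.$$

All words in $\mathcal G$ are clean. Hence $g(b)=0$ for bad $b$. Also, $g(b)$ is at most the value of $X$ for the clean words on $I^-$, so $g(b)\le2$.

Given the past, the new summands are independent, and their means are the old summands. By (9), each one is either deterministic or lies in $[0,2\rho]$. Their total variance is at most $2\rho X(\mathcal G)\le4\rho$. By Bernstein's inequality, the change exceeds $1/(16N)$ with probability at most $2\exp(-1/(2560N^2\rho))$.

Choose $M$ so that

$$16N^22^N\exp\big(-1/(2560N^2\rho)\big)\le\eta/4 .$$

A value of order $K\cdot\mathrm{poly}(N/\eta)$ suffices. By a union bound over steps and test sets, the probability of a first inaccurate step at which (7) holds is at most $\eta/4$.

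We have now bounded four failure probabilities by $\eta/4$ each. So with probability at least $1-\eta$, the size limit is respected, (7) and (8) hold, and all steps are accurate.

On the block $I=\{1,\dots,N\}$, a word is bad exactly when it lies in $\mathcal H$. Just before the step for this block, we therefore have

$$\hat\Omega=\sum_x\nu_I(x)w(x)\ge\frac\Omega K\sum_{x\text{ clean}}\nu_I(x)Q(x)\ge\frac{3\Omega}{4K}.$$

Inequality (7) gives $\hat\Omega\le8N\Omega/\eta$. These two bounds prove Theorem 8. ■
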